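# The Logit-Response Dynamics without the Tree Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alós-Ferrer and Netzer showed that, in any finite game and under any revision process, the stochastically stable states of the logit-response dynamics are the minimizers of the stochastic potential. We give a short, self-contained proof of this theorem, including the existence of the limit distribution. The proof uses no formula for the invariant distribution. It exchanges one edge in one tree, and it uses the equality of the probability flows into and out of a set of states. The same argument covers irreducible finite Markov chains whose positive transition probabilities are asymptotic to positive multiples of powers of the noise.

**Keywords:** Learning in games, logit-response dynamics, stochastic stability.

**JEL Classification Numbers:** C72, D83.

## 1 Introduction

A learning rule usually leaves many outcomes possible in the long run. Following Kandori, Mailath, and Rob (1993) and Young (1993), one selects among them by perturbing the rule and asking which states keep positive probability as the perturbation fades. These states are called *stochastically stable*. In the logit-response dynamics of Blume (1993), the perturbation depends on payoffs, so that costly errors are rarer than cheap ones.

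Alós-Ferrer and Netzer (2010, Theorem 1) determined the stochastically stable states of this dynamics for all finite games and all revision processes.¹ They charge each transition the payoff that the revising players forgo, its *waste*. They then prove that a state is stochastically stable exactly when it is the root of a spanning tree of least total waste. Their proof starts from the tree formula of Freidlin and Wentzell (1998, Chapter 6, Lemma 3.1), which expresses the invariant distribution through sums, over all trees, of products of transition probabilities. They expand this formula over revising sets and over all realizations of the players' choices, and extract the dominant terms.

The shortest earlier route that we know avoids this expansion. One computes the exponential order of each transition probability and applies Young's (1993) theorem on regular perturbations, as Marden and Shamma (2012) do for variants of the dynamics. Young's theorem, however, also rests on the tree formula. That formula has a brief proof (see Pitman and Tang (2018)), but the route still requires an exact expression with one term per tree, a double count of graphs containing a cycle to verify it, and an asymptotic evaluation of the resulting sums.

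In this paper we do without all three. We never solve for the invariant distribution, sum over trees, or multiply probabilities along a tree. Trees enter through one inequality, obtained by exchanging one edge of one optimal tree. The invariant distribution enters through one identity: as much probability leaves a set of states as enters it. We rescale the invariant distribution by the orders of magnitude that the theorem predicts. If a limit of the rescaled distribution vanished at some state, then at leading order probability would leave its support and not return. This observation yields both directions of the theorem and also the existence of the limit.

The ingredients have precedents. Connors and Kumar (1988) introduced balance equations across cuts for the recurrence orders of slowly cooled Markov chains, and Desai, Kumar, and Kumar (1994) related these to the orders of the invariant distribution. Schneider and Schneider (1991) proved that such balance conditions determine a potential up to a constant. Closest in method is Puhalskii (2020), who identifies large-deviation limits of invariant measures through balance across cuts. The edge exchange is ordinary tree surgery. It underlies the tree formula itself, and Benek Gursoy, Kirkland, Mason, and Sergeev (2013) use it to prove what is essentially the single-state case of our Lemma 1. We claim no novelty for these ideas or for the theorem. Our contribution is the direct argument, in which rescaling before taking limits turns the balance conditions into linear equations that force positivity and convergence.²

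Section 2 sets out the model. Section 3 contains the theorem and its complete proof. Section 4 records the other dynamics to which the proof applies, and Section 5 concludes.

¹ Numbered references are to the June 2008 working-paper version.

² Betz and Le Roux (2015) take a different approach to stable states, by recursively collapsing and deleting states. No recursion is needed here.

## 2 The Logit-Response Dynamics

### 2.1 Logit Choice and Revision Processes

Fix a game with a finite player set $I$, finite strategy sets $S_i$, and payoff functions $u_i$ on $S=\prod_{i\in I}S_i$. Elements of $S$ are called *states*. A player $i$ who revises at state $s$ picks $s_i'$ with probability

$$
p_i(s_i',s_{-i})=\frac{\exp\big(\beta u_i(s_i',s_{-i})\big)}{\sum_{s_i''\in S_i}\exp\big(\beta u_i(s_i'',s_{-i})\big)},\qquad 0<\beta<\infty. \tag{1}
$$

A *revision process* is a probability distribution $q$ on the subsets of $I$ such that each player belongs to some $J$ with $q_J>0$. In each period a set $J$ is drawn from $q$. Its members choose independently according to (1), and the other players keep their strategies.

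### 2.2 Moves and Their Waste

A *move* from $s$ to $s'$ is a triple $e=(s,s',J)$ with $q_J>0$ and $s_k'=s_k$ for all $k\notin J$. We write $o(e)=s$ for its origin. Its probability and its *waste* are

$$
\pi^\beta(e)=q_J\prod_{j\in J}p_j(s_j',s_{-j}),\qquad
w(e)=\sum_{j\in J}\Big(\max_{s_j''\in S_j}u_j(s_j'',s_{-j})-u_j(s_j',s_{-j})\Big).
$$

The *logit-response dynamics* is the Markov chain whose transition probability from $s$ to $s'$ is the sum of $\pi^\beta(e)$ over the moves from $s$ to $s'$.

Divide the numerator and the denominator of (1) by the largest term of the denominator. The new denominator tends, as $\beta\to\infty$, to the number $n_i(s)$ of best responses of player $i$ to $s_{-i}$. Hence

$$
\pi^\beta(e)=c^\beta(e)\exp\big(-\beta w(e)\big),\qquad c^\beta(e)\to c(e)\in(0,\infty), \tag{2}
$$

with $c(e)=q_J/\prod_{j\in J}n_j(s)$.

Any one player can switch strategy in a single move, since she belongs to a set with $q_J>0$ whose other members may repeat their choices. Every state can therefore be reached from every other, and the chain has a unique invariant distribution $\mu^\beta$. A state $s$ is *stochastically stable* if $\lim_{\beta\to\infty}\mu^\beta(s)>0$.

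## 3 Stochastic Stability

### 3.1 The Characterization

**Definition 1.** A *revision $s$-tree* is a set of moves, one originating at each state other than $s$ and none at $s$, such that following these moves from any state leads to $s$. Its waste is the sum of the wastes of its moves. The *stochastic potential* $W(s)$ is the least waste of a revision $s$-tree.

This is the definition of Alós-Ferrer and Netzer, with each edge and its revising set written as one triple. Revision $s$-trees exist: at each state other than $s$, take the first move of a shortest path to $s$.

**Theorem 1** (Alós-Ferrer and Netzer). *For every finite game and every revision process, $\mu^\beta$ converges as $\beta\to\infty$, and a state is stochastically stable if and only if it minimizes $W$.*

### 3.2 A Proof by Flow Balance

Let $A$ be a nonempty proper subset of $S$, with complement $A^c$. An *exit* from $A$ is a move from a state in $A$ to a state in $A^c$. Exits exist because the chain is irreducible. Define the *level* of a move by

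$$
\ell(e)=W(o(e))+w(e).
$$

Let $m(A)$ be the lowest level of an exit from $A$, and let $L(A)\neq\emptyset$ be the set of exits from $A$ with that level.

**Lemma 1.** $m(A)=m(A^c)$.

*Proof.* Take $e\in L(A)$, going from $a$ to $a'$, and a revision $a$-tree $T$ with waste $W(a)$. The path in $T$ from $a'$ to $a$ starts outside $A$ and ends in $A$, so it contains an exit $f$ from $A^c$. Let $b=o(f)$.

Remove $f$ from $T$ and insert $e$. Now one move originates at each state other than $b$, and none at $b$. From any state, these moves follow $T$ until they reach $b$ or $a$. From $a$ they lead to $a'$, and from there along $T$ to $b$. So they form a revision $b$-tree, and

$$
W(b)\le W(a)+w(e)-w(f).
$$

This says that $\ell(f)\le\ell(e)$, so $m(A^c)\le m(A)$. Interchanging $A$ and $A^c$ gives equality. ∎

*Proof of Theorem 1.* Define a probability vector $x^\beta$ on $S$ and a normalizing constant $Z^\beta>0$ by

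$$
\mu^\beta(s)=Z^\beta\,x^\beta(s)\exp\big(-\beta W(s)\big). \tag{3}
$$

It suffices to show that $x^\beta$ converges to a strictly positive vector $x$. Indeed, since $\mu^\beta$ sums to one, (3) then gives

$$
\mu^\beta(s)=\frac{x^\beta(s)\exp(-\beta W(s))}{\sum_{t\in S}x^\beta(t)\exp(-\beta W(t))}
\;\longrightarrow\;
\begin{cases}
x(s)\Big/\sum_{t\in\arg\min W}x(t) & \text{if } s \text{ minimizes } W,\\[4pt]
0 & \text{otherwise.}
\end{cases} \tag{4}
$$

Under an invariant distribution, the probability of leaving a set in one step equals the probability of entering it. So for every nonempty proper subset $A$,

$$
\sum_{e\text{ exit from }A}\mu^\beta(o(e))\,\pi^\beta(e)=\sum_{e\text{ exit from }A^c}\mu^\beta(o(e))\,\pi^\beta(e).
$$

By (2) and (3), the term belonging to $e$ is $Z^\beta c^\beta(e)\,x^\beta(o(e))\exp(-\beta\ell(e))$. Divide both sides by $Z^\beta\exp(-\beta m(A))$. By Lemma 1, $m(A)$ is the lowest level on each side, and the terms of higher level tend to zero. Thus every accumulation point $x$ of $x^\beta$, as $\beta\to\infty$, satisfies the linear equations

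$$
\sum_{e\in L(A)}c(e)\,x(o(e))=\sum_{e\in L(A^c)}c(e)\,x(o(e))\qquad\text{for all }\emptyset\ne A\subsetneq S. \tag{5}
$$

*A nonnegative solution of (5) is either zero or strictly positive.* Otherwise its support $A$ would be a nonempty proper subset of $S$, and for this $A$ the left side of (5) would be positive and the right side zero.

Accumulation points are probability vectors, so they are all strictly positive. If $x$ and $y$ are two of them, let $\lambda=\min_s x(s)/y(s)$. Then $x-\lambda y$ is a nonnegative solution of (5) with a zero coordinate, so it is zero. As $x$ and $y$ both sum to one, $x=y$. The set of probability vectors is compact, and hence $x^\beta$ converges to this unique, strictly positive accumulation point. ∎

*Remark 1.* The proof also determines the limit probabilities. They are given by (4), where $x$ is the only probability vector that solves (5).

## 4 Generalizations and Extensions

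Section 3 uses only two properties of the logit-response dynamics: irreducibility and (2). We have therefore also proved the following statement, in which trees and $W$ are as in Definition 1.

**Theorem 2.** *Fix a finite state space and a finite set of moves, each with an origin and a destination, through which every state can be reached from every other. For all large $\beta$, consider a Markov chain that, at state $s$, takes each move $e$ with $o(e)=s$ with probability $\pi^\beta(e)>0$, these probabilities summing to one. Suppose that (2) holds for some numbers $w(e)$. Then the invariant distribution converges as $\beta\to\infty$, and the support of its limit is the set of minimizers of $W$.*

With $\varepsilon=\exp(-\beta)$, this is the tree characterization of Young (1993, Appendix) for regular perturbations. Thus that result, too, does not require the tree formula.

Theorem 2 also covers the log-linear Markov families of Alós-Ferrer and Netzer (2010, Section 5). In such a family, the chain at state $\omega$ draws a nonnegative, nonzero weight function $Q$ from a finite set, with a fixed probability $q_\omega(Q)>0$. It then goes to $\omega'$ with probability proportional to $Q(\omega')^\beta$. The chain is assumed to be irreducible. Take as moves the triples $e=(\omega,\omega',Q)$ with $Q(\omega')>0$. Dividing by the largest weight, as in Section 2.2, gives (2) with

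$$
w(e)=\ln\frac{\max_{\omega''}Q(\omega'')}{Q(\omega')},\qquad
c(e)=\frac{q_\omega(Q)}{\left|\arg\max Q\right|}.
$$

This yields their Theorem 3, with waste measured by differences of $\ln Q$.³

³ The working paper displays this waste with $Q$ in place of $\ln Q$. The logarithm is needed for it to agree with the waste of the logit-response dynamics.

## 5 Conclusions

Identifying the stochastically stable states of the logit-response dynamics in a finite game does not require an expression for its invariant distribution. One edge exchange shows that the stochastic potential assigns the same level to the cheapest way out of any set of states and to the cheapest way back in. Conservation of probability then forces $\mu^\beta(s)$ to be asymptotic to a positive multiple of $\exp(-\beta(W(s)-\min W))$, whatever the revision process.
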